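# A Short Complexity Proof for the Optimal Portfolio Deleveraging Problem with Cross Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Chen, Zhang, Li and Wu solve the optimal portfolio deleveraging problem with cross impact by a branch-and-bound algorithm, SCOBB. Their main theorem asserts that it finds an $\epsilon$-optimal solution within an explicit number $M$ of convex relaxations. The literal statement is false: on a three-asset instance the algorithm exceeds the bound for one tolerance and never stops for another. We add two instructions to the algorithm and prove a corrected theorem in two paragraphs, with no auxiliary lemma and no further assumption on the data. The count is at most $M$ when the search starts from a grid, and at most $2M-1$ when it starts from one rectangle. We also give a short convergence proof for their local method, and show that its KKT conclusion needs a constraint qualification.

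## 1. Introduction

An investor whose debt is too large relative to equity has to sell assets, and large sales move prices. Brown et al. (2010) study the resulting optimal portfolio deleveraging (OPD) problem for diagonal price impact matrices under a convexity assumption, which Chen et al. (2014) remove. Luo et al. (2020) allow arbitrary impact matrices. They propose a local successive convex optimization (SCO) method and a global branch-and-bound method, SCOBB.

Their main result, Theorem 3, asserts that SCOBB finds an $\epsilon$-optimal solution after solving at most

$$
M=\prod_{i=1}^r M_i,\qquad M_i=\left\lceil\frac{\sqrt{r+\rho_1s}\,(z_u^i-z_l^i)}{2\sqrt\epsilon}\right\rceil \tag{1}
$$

relaxed subproblems, in the notation of Section 2. Their Theorem 1 asserts that every accumulation point of SCO is a Karush–Kuhn–Tucker (KKT) point. Our references are to the arXiv text; we have not compared it with the journal version.

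The tools involved have a long history. Falk and Soland (1969) and Soland (1971) develop branch-and-bound with convex envelopes on rectangles. Vavasis (1992) approximates indefinite quadratic programs by placing a grid on the concave directions and solving one convex program per cell. The same enumeration is sketched in a commented-out passage of the source file of Luo et al. (2020). Branching only at prescribed breakpoints is familiar from Beale and Tomlin (1970). For convex constraints, Luo et al. (2019) introduce the adaptive branching rule used in SCOBB, and Zhang et al. (2023) analyze a simplicial alternative.

SCO is an inner approximation method in the sense of Marks and Wright (1978). Pang et al. (2017) treat difference-of-convex constraints under a pointwise Slater condition. Our analysis of SCO shares their device of comparing the iterates with strictly feasible points.

This paper makes two contributions. First, we correct the main theorem and shorten its proof. Luo et al. argue through a gap theorem, a stopping lemma and an analysis of edge lengths. Three steps of that argument fail.

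- The stopping lemma assumes an update of the best known solution that the algorithm need not make.
- Cutting only long edges does not prevent short edges from being created.
- The count omits the relaxations solved on rectangles that are later subdivided.

Example 2 shows that the statement itself fails, so we do not prove it for the unmodified algorithm. We add the missing update and round each branching point to a grid. Only the elementary secant estimate is kept from the original argument. The rest is the observation that a partition into unions of grid cells has no more members than there are cells. This gives the claimed complexity for every instance and every $\epsilon>0$.

Second, we prove convergence of SCO by one limit and one separation argument. These replace the sufficient-decrease estimate, the case distinction, the error bound and the projections in the original proof. The constraint qualification that Luo et al. use without assuming it becomes an explicit, weaker hypothesis. Example 1 shows that it cannot be dropped.

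Section 2 recalls the model. Sections 3 and 4 state the results for SCO and SCOBB. Section 5 presents the counterexamples, and Section 6 concludes. All proofs are in the e-companion that follows the references.

## 2. Optimal Portfolio Deleveraging Problem

This section fixes the notation, following Luo et al. (2020).

### 2.1. Problem Formulation

An investor holds $x_0>0$ units of $m$ assets at prices $p_0>0$, with liability $l_0>0$ and equity $e_0=p_0^Tx_0-l_0>0$. The temporary and permanent impact matrices $\Lambda$ and $\Gamma$ are arbitrary. Let $A$ and $B$ be the symmetric parts of $\Lambda+\frac12\Gamma$ and $\Lambda-\frac12\Gamma$. After a trade $y$, liability and equity are

$$
l_1(y)=l_0+p_0^Ty+y^TAy,\qquad e_1(y)=e_0+x_0^T\Gamma y-y^TBy .
$$

For a leverage bound $0<\rho_1<l_0/e_0$, the OPD problem is

$$
\min\ f:=e_0-e_1(y)\quad\text{s.t.}\quad g:=l_1(y)-\rho_1e_1(y)\le0,\quad -x_0\le y\le0. \tag{$P$}
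$$

**Assumption 1.** $l_1(-x_0)<0$.

Since $e_1(-x_0)=-l_1(-x_0)$, the trade $-x_0$ is feasible. By compactness, $(P)$ has an optimal solution. We denote the optimal value by $f^*$.

### 2.2. Reformulation via Simultaneous Diagonalizability

Write $A=A^+-A^-$ and $B=B^+-B^-$ for the spectral decompositions into positive and negative parts. Let $s$, $q$ and $r$ be the ranks of $B^-$, $A^-$ and $A^-+B^-$. We take $r\ge1$, since otherwise the problem is convex.

A congruence brings $A^-+B^-$ to $\mathrm{diag}(I_r,0)$, and an orthogonal change of the first $r$ coordinates then diagonalizes $B^-$ (cf. Newcomb 1961). This gives a nonsingular substitution $y=Dz$ with

$$
y^TB^-y=\sum_{i=1}^r\delta_iz_i^2,\qquad y^TA^-y=\sum_{i=1}^r(1-\delta_i)z_i^2,
$$

where $0<\delta_i\le1$ for $i\le s$ and $\delta_i=0$ for $i>s$. Keeping the letters $f$ and $g$, we obtain

$$
\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad z\in\mathcal Z:=\{z:-x_0\le Dz\le0\}. \tag{$\hat P$}
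$$

From now on, sums run from $1$ to $r$. Put $c_i=1-\delta_i+\rho_1\delta_i$ and $\kappa=r+\rho_1s$. The functions $f+\sum\delta_iz_i^2$ and $g+\sum c_iz_i^2$ are convex, and

$$
\delta_i\ge0,\qquad c_i\ge0,\qquad \sum\delta_i\le\kappa,\qquad \sum c_i\le\kappa. \tag{2}
$$

Let $[z_l^i,z_u^i]$ be the range of $z_i$ on $\mathcal Z$, and let $R=\prod_{i=1}^r[z_l^i,z_u^i]$.

**Definition 1.** A point $z\in\mathcal Z$ is *$\epsilon$-optimal* if $g(z)\le\epsilon$ and $f(z)\le f^*+\epsilon$.

## 3. The SCO Method and Its Convergence

Linearizing the concave terms at a point $\xi$ gives the convex functions

$$
f_\xi(z)=f(z)+\sum\delta_i(z_i-\xi_i)^2,\qquad g_\xi(z)=g(z)+\sum c_i(z_i-\xi_i)^2 .
$$

They majorize $f$ and $g$, and agree with them in value and gradient at $\xi$.

**Algorithm 1 (SCO).** Starting from a feasible $z^0$, choose

$$
z^{k+1}\in\arg\min\{f_{z^k}(z):z\in\mathcal Z,\ g_{z^k}(z)\le0\}.
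$$

Stop when the vector of the first $r$ coordinates moves by at most $\epsilon$.

If the method stops with $\epsilon=0$, its last point solves its own subproblem, and we continue the sequence by repeating that point.

**Theorem 1.** *Let $\bar z$ be an accumulation point of Algorithm 1 with $\epsilon=0$. Then $\bar z$ is feasible, and there are $\lambda,\mu\ge0$, not both zero, such that*

$$
\mu g(\bar z)=0,\qquad \big(\lambda\nabla f(\bar z)+\mu\nabla g(\bar z)\big)^T(z-\bar z)\ge0\quad\text{for all }z\in\mathcal Z. \tag{3}
$$

*Moreover, $\bar z$ is a KKT point of $(\hat P)$ provided that*

$$
g(\bar z)+\nabla g(\bar z)^T(z-\bar z)<0\quad\text{for some }z\in\mathcal Z. \tag{4}
$$

Condition (4) holds whenever the gradients of the active constraints are linearly independent. Luo et al. invoke this independence at arbitrary feasible points in the proof of their Lemma 2.

## 4. A Global Optimization Algorithm

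This section contains the main result. It does not depend on Theorem 1.

### 4.1. The Quadratic Convex Relaxation

For a rectangle $\Delta=\prod_{i=1}^r[a_i,b_i]\subseteq R$, the relaxed subproblem is

$$
\begin{aligned}
v(\Delta)=\min_{z\in\mathcal Z,\ \tau}\quad & f(z)-\sum\delta_i\tau_i\\
\text{s.t.}\quad & g(z)\le\sum c_i\tau_i,\\
&0\le\tau_i\le(z_i-a_i)(b_i-z_i),\quad i=1,\dots,r,
\end{aligned} \tag{5}
$$

with $v(\Delta)=+\infty$ if it is infeasible. In the variables $z$ and $t_i=z_i^2+\tau_i$, this is exactly the convex relaxation of Luo et al. Raising each $\tau_i$ to its upper bound preserves feasibility and optimality.

### 4.2. The SCOBB Algorithm

Fix integers $n_i\ge M_i$ and divide the $i$th edge of $R$ into $n_i$ equal steps. By (1), each step has length at most $2\sqrt{\epsilon/\kappa}$. The resulting grid has $n=n_1\cdots n_r$ cells. A *grid rectangle* is a rectangle that is a nonempty union of cells. Members of a partition may share boundary points.

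**Algorithm 2 (SCOBB with the added instructions (A) and (B)).** The incumbent is $z^*$, and $v^*$ always denotes $f(z^*)$.

- **Step 0.** Partition $R$ into $n_0$ grid rectangles.
- **Step 1.** Let $z^*$ be the output of SCO started at $-D^{-1}x_0$.
- **Step 2.** Solve (5) on each initial rectangle, and store the feasible ones, with their solutions, in a list $\Omega$. Whenever a solution has $g(z)\le\epsilon$ and $f(z)<v^*$, set $z^*=z$.
- **Step 3.** While $\Omega\ne\emptyset$, do the following.
  - **(S3.1)** Remove from $\Omega$ a rectangle $\Delta$ with least $v(\Delta)$. Let $(z,\tau)$ be its solution.
    **(A)** If $g(z)\le\epsilon$ and $f(z)<v^*$, set $z^*=z$.
  - **(S3.2)** If $v(\Delta)\ge v^*-\epsilon$, leave the loop.
  - **(S3.3)** Choose $i$ with largest $\tau_i$ and put $w=(a_i+b_i)/2$. Let $\beta=w$ if
    $$\tau_i>\max\{(z_i-a_i)(w-z_i),\ (z_i-w)(b_i-z_i)\}, \tag{6}$$
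    and let $\beta=z_i$ otherwise.
    **(B)** Move $\beta$ to a nearest grid point in the open interval $(a_i,b_i)$.
  - **(S3.4)** Cut $\Delta$ at $\beta$ in coordinate $i$. Solve (5) on both parts, and add the feasible ones to $\Omega$.
  - **(S3.5)** Among the new solutions, if any, let $\tilde z$ have least $f$. If $g(\tilde z)\le\epsilon$ and $f(\tilde z)\le v^*-\epsilon$, run SCO from $\tilde z$, and let $z^*$ be whichever of $\tilde z$ and the output has smaller $f$.
  - **(S3.6)** Delete from $\Omega$ every $\Delta'$ with $v(\Delta')\ge v^*-\epsilon$.
- **Output** $z^*$.

With $n_0=1$ and without (A) and (B), this is the algorithm of Luo et al., which we call the *original algorithm*.

As in their theorem, only the subproblems (5) are counted, and calls to SCO are taken to return. To ensure this, one may cap the number of SCO iterations, and return the starting point if the first SCO subproblem is infeasible. The proof uses only that $z^*\in\mathcal Z$, that $g(z^*)\le\epsilon$, and that $v^*$ never increases.

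**Theorem 2.** *For every $\epsilon>0$, Algorithm 2 is well defined and returns an $\epsilon$-optimal solution of $(\hat P)$. It makes at most $n-n_0$ cuts and solves at most $2n-n_0$ relaxed subproblems, infeasible ones included.*

Three choices of the grid and the initial partition relate this result to the bound (1).

**Corollary 1.** *An $\epsilon$-optimal solution is returned within the following bounds.*

*(i) With $n_i=M_i$ and the cells as initial rectangles, at most $M$ relaxed subproblems are solved.*

*(ii) With $n_i=M_i$ and the single initial rectangle $R$, there are at most $M$ iterations and $2M-1$ relaxed subproblems.*

*(iii) If only (A) is added to the original algorithm, and each $\tau_i$ is taken at its upper bound, fewer than $2^{r+1}M$ relaxed subproblems are solved.*

Part (i) is plain enumeration and meets the bound (1) itself. Part (ii) keeps the adaptive search and gives the complexity $\mathcal O(MN)$ announced by Luo et al., where $N$ is the cost of one relaxation. Part (iii) keeps their branching rule unchanged.

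## 5. Counterexamples

Both instances below satisfy all the assumptions of Section 2. They have $s=q=1$ and $r=2$, so they also satisfy the inequality $\max\{s,q\}<r$ stated by Luo et al.

**Example 1.** Let $\rho_1=2$, $l_0=16$, $x_0=(5,3)^T$, $p_0=(4,1)^T$, $\Lambda=0$ and

$$
\Gamma=\begin{pmatrix}0&1\\1&-2\end{pmatrix}.
$$

**Proposition 1.** *In Example 1, the trade $\bar y=(-1,-2)^T$ is feasible and is not a KKT point, yet SCO started there never moves.*

**Example 2.** Let $\rho_1=1$, $l_0=350$, $x_0=(1,4,1)^T$, $p_0=(100,100,100)^T$ and

$$
\Lambda=\frac12\begin{pmatrix}51&-13&0\\-13&3&0\\0&0&0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}49&-7&0\\-7&1&0\\0&0&-2\end{pmatrix}.
$$

**Proposition 2.** *In Example 2, the original algorithm behaves as follows.*

*(i) For $\epsilon=5$, it solves at least three relaxed subproblems, although $M=2$.*

*(ii) For $\epsilon=1/4$, it never stops.*

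Part (ii) shows that the algorithm must be changed before any finite bound can hold. The proof of part (i) also applies to the algorithm in Corollary 1(ii), so $2M-1$ cannot be replaced by $M$ there.

## 6. Conclusions

Once the selected relaxed solution is offered to the incumbent and the cuts lie on a grid, the complexity of SCOBB follows by counting cells. The bound of Luo et al. then holds for the number of iterations, and for the number of relaxations when the search starts from the cells. We have not determined the best constant in Corollary 1(iii).

# E-Companion: Proofs of Statements

## EC.1. Proofs in Section 3

We use the following form of the separation theorem (Fan et al. 1957). If two real convex functions on a nonempty convex set are nowhere both negative, then some convex combination of them is nonnegative on that set.

**Proof of Theorem 1.** A feasible $z^k$ is feasible for its own subproblem. Hence $z^{k+1}$ exists, and

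$$
g(z^{k+1})\le g_{z^k}(z^{k+1})\le0,\qquad f(z^{k+1})\le f_{z^k}(z^{k+1})\le f(z^k).
$$

Thus $\bar z$ is feasible and $f(\bar z)\le f(z^k)$ for all $k$.

Let $z\in\mathcal Z$ satisfy $g_{\bar z}(z)<0$. Along a subsequence converging to $\bar z$, we eventually have $g_{z^k}(z)<0$, and so

$$
f(\bar z)\le f_{z^k}(z^{k+1})\le f_{z^k}(z)\longrightarrow f_{\bar z}(z).
$$

By separation, there are $\lambda,\mu\ge0$ with $\lambda+\mu=1$ and

$$
\lambda\big(f_{\bar z}-f(\bar z)\big)+\mu g_{\bar z}\ge0\quad\text{on }\mathcal Z .
$$

At $\bar z$ the left side equals $\mu g(\bar z)\le0$. It therefore vanishes there and is minimal there, which gives (3). If $\lambda=0$, then (3) contradicts (4). If $\lambda>0$, then (3) is the KKT condition, because $\mathcal Z$ is a polyhedron. ∎

## EC.2. Proofs in Section 4

**Proof of Theorem 2.** Suppose the algorithm reaches (S3.3), and let $\tau_i$ be the largest entry of $\tau$. If $\tau_i\le\epsilon/\kappa$, then (2) and (5) give $g(z)\le\epsilon$ and $f(z)\le v(\Delta)+\epsilon$. After (A) we would have $v^*\le v(\Delta)+\epsilon$, and (S3.2) would have ended the loop. Hence

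$$
\epsilon/\kappa<\tau_i\le(z_i-a_i)(b_i-z_i)\le(b_i-a_i)^2/4 .
$$

So $[a_i,b_i]$ is longer than one grid step, and (B) can be carried out. The rectangles created but not yet cut, discarded ones included, therefore always partition $R$ into grid rectangles. This partition starts with $n_0$ members, gains one with each cut, and never has more than $n$. There are thus at most $n-n_0$ cuts and $n_0+2(n-n_0)$ relaxed subproblems.

At termination, every member $\Delta$ of the partition satisfies $v(\Delta)\ge v^*-\epsilon$. For infeasible members this is trivial. For deleted members it holds because $v^*$ never increases. For any others it follows from (S3.1) and (S3.2). Some member contains the first $r$ coordinates of an optimal solution, and taking $\tau=0$ in (5) shows that this member has $v(\Delta)\le f^*$. Hence $f(z^*)\le f^*+\epsilon$. Finally, $z^*\in\mathcal Z$ and $g(z^*)\le\epsilon$ by construction. ∎

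**Proof of Corollary 1.** Parts (i) and (ii) are the cases $n_0=n=M$ and $n_0=1$, $n=M$. Every iteration except possibly the last makes a cut.

For (iii), let $n_i<2M_i$ be the least power of two with $n_i\ge M_i$. At a cut we have $\tau_i=(z_i-a_i)(b_i-z_i)>0$, so (6) holds and $\beta$ is the midpoint. By induction, the number of steps in each edge is a power of two. An edge that is cut has more than one step, so its midpoint is a grid point and (B) does nothing. Theorem 2 gives at most $2n-1<2^{r+1}M$ subproblems. ∎

## EC.3. Proofs in Section 5

**Proof of Proposition 1.** Here $e_0=7$, $\rho_1e_0<l_0$ and $l_1(-x_0)=-1$. Direct calculation gives

$$
f=y_2^2-y_1y_2-3y_1+y_2,\qquad g=(y_2+2)(y_2-y_1+1).
$$

The point $\bar y$ is interior to the box. At $\bar y$ we have $g=0$, $\nabla g=0$ and $\nabla f=(-1,-2)^T$. So it is feasible and is not a KKT point.

In the variable $y$, the SCO constraint at $\bar y$ reads

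$$
(y-\bar y)^T(A^++2B^+)(y-\bar y)\le0 .
$$

Since $A=-B$ is nonsingular, the matrix $A^++2B^+=B^-+2B^+$ is positive definite. Hence $\bar y$ is the only feasible point of the subproblem. ∎

**Proof of Proposition 2.** Here $e_0=250<l_0$, $l_1(-x_0)=-249$, and

$$
y^TBy=2(y_1-y_2)^2+y_3^2-(y_1+y_2)^2,\qquad y^TAy=2(5y_1-y_2)^2-y_3^2 .
$$

These are the spectral decompositions. Up to signs, $z_1=y_1+y_2$ and $z_2=y_3$. We have $\delta=(1,0)$ and $\kappa=3$, and the edges of $R$ have lengths $5$ and $1$.

Write $h=y+x_0$ for the remaining holdings, and measure the first edge by $\sigma=h_1+h_2=z_1+5\in[0,5]$. Since $h_1\le1$, we have $h_2-h_1\ge\sigma-2$. Therefore

$$
f=2(h_1-h_2)^2+h_3^2-\sigma^2+\sigma+1\ \ge\ F(\sigma):=2\max\{\sigma-2,0\}^2-\sigma^2+\sigma+1 .
$$

For $2\le\sigma\le5$, equality holds exactly at $h(\sigma):=(1,\sigma-1,0)$. These points are feasible, because there $g=3y_2^2+103y_2-2$ with $y_2\in[-3,0]$.

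We have $F\ge-1$ on $[0,2]$ and $F=(\sigma-\frac72)^2-\frac{13}4$ on $[2,5]$. Thus $f^*=-13/4$, and $h^\circ=h(7/2)$ is the only minimizer of $f$ on the whole box.

In Step 1, the SCO objective at $h=0$ is $f+\sigma^2$. Its only minimizer on the box is $h=0$, so SCO returns this point, with value $1$. In Step 2, the function $F(\sigma)-\sigma(5-\sigma)$ has its only minimum, $-9$, at $\sigma=3$. Hence $v(R)=-9$, the relaxed solution is $h(3)$ with $\tau=(6,0)$, and $v^*$ becomes $F(3)=-3$.

(i) For $\epsilon=5$, we have $M=\lceil\sqrt{15}/2\rceil\,\lceil\sqrt{15}/10\rceil=2$. Since $v(R)=-9<-8=v^*-\epsilon$, the rectangle $R$ is cut, at $\sigma=5/2$. Its parts contain the feasible points $h=0$ and $h^\circ$, so two more relaxations are solved.

(ii) For $\epsilon=1/4$, we have $v^*-\epsilon=f^*$ after Step 2. Since $\delta_1>0$, every relaxed solution has $\tau_1$ at its upper bound. By (6), a cut in the first coordinate is therefore made at the midpoint, or at an endpoint if $\tau_1=0$. Consequently, the endpoints and midpoint of every $\sigma$-edge $[a,b]$ have the form $5j/2^k$ with integers $j,k\ge0$. None of them equals $7/2$.

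Consider any generated rectangle $\Delta$ containing $h^\circ$. Then $a<7/2<b$, so the points $h(\sigma)$ with $\sigma$ near $7/2$ are feasible for its relaxation. Along them, with $\tau_1$ at its upper bound, the relaxed objective is

$$
F(\sigma)-(\sigma-a)(b-\sigma).
$$

At $\sigma=7/2$, its value is below $f^*$ and its derivative is $7-a-b\ne0$. Hence $v(\Delta)<f^*$, and $h^\circ$ is never a relaxed solution.

Step (S3.5) requires a relaxed solution with $f\le v^*-\epsilon=f^*$, which could only be $h^\circ$. So $v^*$ never changes. At the start of every iteration, $\Omega$ therefore holds a rectangle containing $h^\circ$, whose bound is below $v^*-\epsilon$. The list never empties, and the test (S3.2) never succeeds. ∎
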